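# Global $L^p$ Exponential Observers for the Quasilinear Diffusion Equation in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a uniformly parabolic quasilinear diffusion equation, on a bounded Lipschitz domain of any dimension, is estimated from its values on a part of the boundary of positive measure. For the observer of Belhadjoudja and Morris, and for bounded weak solutions, we compute exactly the worst-case $L^1$ amplification of the estimation error at each time. If the diffusivity is locally Hölder continuous and the plant is bounded, we prove global exponential stability in every $L^p$ norm, $1\le p\le\infty$. The constant depends on the bound for the plant but not on the initial guess, and an example shows that this dependence cannot be removed for any $p>1$. Finally, for a smooth domain and diffusivity, a Lipschitz input and an open sensor set, we add a correction that makes the error decay faster than any exponential, for every bounded plant and every bounded initial guess.

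## I. Introduction

Heat conduction in plasmas, filtration through soils and the spreading of populations all lead to diffusion equations whose diffusivity depends on the state [16]. Sensors can rarely be placed inside the medium, so the state has to be inferred from the boundary.

Observers on multidimensional domains are available for semilinear equations; see, e.g., [11], [14]. For the quasilinear equation on an interval, Belhadjoudja and Morris first obtained a local result by backstepping [2]. They then gave, in [1], the only global result that we know of. If the diffusivity is at least $\mu>0$, the error of their observer satisfies, for classical solutions,

$$|e(t)|_{L^1}\le \min\{1,C_1\exp(-\lambda\mu t)\}\,|e(0)|_{L^1}, \tag{1}$$

where $\lambda<\pi^2/4$ and $C_1>\exp(1/2)$ depend on the gain. They leave three problems open: stability in $L^p$ for $p>1$, higher dimensions, and weak solutions.

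We solve these three problems for the same observer, and then remove the limit on the rate with a second one. We work with bounded weak solutions on a bounded Lipschitz domain, and allow a known input.

- Theorem 1 gives the exact worst-case $L^1$ error. In the setting of [1], it replaces $C_1$ by the optimal constant, which is less than $4/\pi$.
- Theorem 2 gives decay at the same rate from $L^q$ to $L^p$, for all $1\le q\le p\le\infty$. It needs a locally Hölder diffusivity and a bound on the plant and its input. Proposition 3 shows that such a bound is needed, in general, for every $p>1$.
- Theorem 3 gives one observer that converges faster than every exponential. It needs, in addition, a smooth domain and diffusivity, a Lipschitz input and an open sensor set.

The main difficulty is that no $L^p$ contraction is available for $p>1$; see [17, Section 2.3.1] for the porous medium equation. Smoothing estimates such as those of [4] control one solution, whereas we need a bound that is linear in the difference of two. We freeze the coefficient of the error equation, as in Levi's parametrix method (see [8] for Gaussian bounds in the whole space). Only the time derivative of the heat kernel then appears, so a rough boundary causes no trouble. The coefficient loses its regularity at the initial time, and we cross this initial layer with a weighted $L^1$ estimate. A truncation then removes any dependence on the size of the initial guess.

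The duality, $H^{-1}$ and weighted $L^1$ methods that we use are classical [16]. The sign argument behind Theorem 1 is akin to Hajek's comparison of diffusions [6]. Our second observer borrows linearization around a globally convergent estimate from the exogenous Kalman filter [7], and its least-squares step from incremental data assimilation [3].

## II. Notations

Throughout, $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded connected open set with Lipschitz boundary and outer normal $\nu$. For $n=1$, the surface measure is the counting measure. We write $|\cdot|_{L^p}$ for the norm of $L^p(\Omega)$, $\|\cdot\|_\infty$ for the essential supremum in space and time, and $u(t):=u(\cdot,t)$. We let $H:=H^1(\Omega)$, with dual $H'$ and pairing $\langle\cdot,\cdot\rangle$. We set $G_\tau(x):=(4\pi\tau)^{-n/2}\exp(-|x|^2/4\tau)$, and extend functions by zero outside $\Omega$ in convolutions. For real $s>-1$, $s!$ is Euler's factorial function. The constant $C$ may change from line to line.

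## III. System Description

The plant is

$$\Sigma:\qquad z_t=\Delta\Psi(z)+f\ \text{ in }\Omega,\qquad \partial_\nu\Psi(z)=0\ \text{ on }\partial\Omega,\qquad z(0)=z_o,$$

where $f$ is a known input.

**Definition 1.** A weak solution to $u_t=\Delta\Psi(u)+f$, $\partial_\nu\Psi(u)=g$, is a function that belongs to $L^\infty(\Omega\times(0,T))\cap L^2(0,T;H)\cap H^1(0,T;H')$ for all $T>0$ and satisfies, for almost every $t$,

$$\langle u_t,\phi\rangle+\int_\Omega\nabla\Psi(u)\cdot\nabla\phi=\int_\Omega f\phi+\int_{\partial\Omega}g\phi\qquad\forall\phi\in H.$$

Such a function is continuous in time with values in $L^2$. The following assumption is in force in the whole paper.

**Assumption 1.** $\Psi\in\mathscr C^1(\mathbb R)$ and $\Psi'\ge\mu>0$. The input and the initial conditions are bounded and measurable.

**Proposition 1.** $\Sigma$ has a unique weak solution, and $|z(t)|_{L^\infty}\le \ell(t):=|z_o|_{L^\infty}+t\|f\|_\infty$.

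*Proof.* The argument is standard. Fix $T$ and make $\Psi'$ constant for $\pm s\ge\ell(T)$. Galerkin's method and the Aubin–Lions lemma give a solution. Testing with $(\pm z-\ell)^+$ gives the bound, so the modification is inactive. Given two solutions, let $w:=\Psi(z_1)-\Psi(z_2)$ and test their difference with $\int_t^Tw\,ds$. This gives $\int_0^T\!\int_\Omega (z_1-z_2)w\le0$, hence $z_1=z_2$. ∎

The output is the trace $y:=z|_\Gamma$, where $\Gamma\subset\partial\Omega$ has positive surface measure.

## IV. Observer Design

Let $k\in L^\infty(\partial\Omega)$ be positive on $\Gamma$ and zero elsewhere. The observer of [1] becomes

$$\hat\Sigma:\qquad \hat z_t=\Delta\Psi(\hat z)+f,\qquad \partial_\nu\Psi(\hat z)=k\big(\Psi(y)-\Psi(\hat z)\big),\qquad \hat z(0)=\hat z_o .$$

**Proposition 2.** $\hat\Sigma$ has a unique weak solution. If $|\hat z_o|\le R$, and $|y|\le R$ up to time $T$, then $|\hat z(t)|_{L^\infty}\le R+t\|f\|_\infty$ for $t\le T$.

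The proof is that of Proposition 1, since the boundary term has the favorable sign in both tests. Note that $z$ itself solves the equations of $\hat\Sigma$.

The form

$$a(u,\phi):=\int_\Omega\nabla u\cdot\nabla\phi+\int_{\partial\Omega}ku\phi$$

is an equivalent inner product on $H$. It defines an isomorphism $A:H\to H'$ and the norm $|u|_*^2:=\langle u,A^{-1}u\rangle$ on $H'$. We also write $A$ for the corresponding self-adjoint Robin Laplacian on $L^2$, with domain $D(A)$ and first eigenvalue $\lambda>0$. The Neumann Laplacian ($k=0$) is denoted by $A_0$.

As in [1], the error $e:=z-\hat z$ solves

$$\Sigma_e:\qquad e_t+A(\theta e)=0,\qquad e(0)=e_o,\qquad \theta:=\int_0^1\Psi'(\hat z+\tau e)\,d\tau\ge\mu .$$

The difference of any two solutions to $\hat\Sigma$ with the same $y$ and $f$ solves an equation of this form.

## V. $L^p$ Global Exponential Stability

Let $S(\tau):=\exp(-\tau A)1$ and $\gamma(\tau):=|S(\tau)|_{L^\infty}$. Neither depends on $\Psi$.

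**Theorem 1.** Under Assumption 1, for all $t\ge0$,

$$|e(t)|_{L^1}\le\int_\Omega S(\mu t)\,|e_o|\le\gamma(\mu t)\,|e_o|_{L^1}, \tag{2}$$

and $\gamma(\tau)\le\min\{1,C_0\exp(-\lambda\tau)\}$ for some $C_0$ depending only on $\Omega$ and $k$. Moreover:

(a) If $\mu=\inf\Psi'$ and $f=0$, the supremum of $|e(t)|_{L^1}/|e_o|_{L^1}$ over all initial conditions equals $\gamma(\mu t)$, for every $t$.

(b) If $\Omega=(0,1)$ and $\Gamma=\{1\}$, let $\xi\in(0,\pi/2)$ solve $\xi\tan\xi=k$. Then $\lambda=\xi^2$, and the smallest admissible $C_0$ is

$$C_0=\frac{4\sin\xi}{2\xi+\sin2\xi}<\frac4\pi .$$

**Theorem 2.** Suppose also that $\Psi'$ is locally Hölder continuous. For each $M>0$ there is $C$, depending only on $\Omega,k,\Psi,\mu$ and $M$, with the following property. If $\|z\|_\infty\le M$ and $\|f\|_\infty\le M$, then for every $\hat z_o\in L^\infty$, all $1\le q\le p\le\infty$ and all $t>0$,

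$$|e(t)|_{L^p}\le C\min\{1,t\}^{-\frac n2\left(\frac1q-\frac1p\right)}\exp(-\lambda\mu t)\,|e_o|_{L^q}. \tag{3}$$

**Remark 1.** Classical solutions are weak solutions and $4/\pi<\exp(1/2)$, so Theorem 1 contains and sharpens (1). The choice $q=p$ in (3) is global exponential stability in $L^p$. When $f=0$, as in [1], one can take $M=|z_o|_{L^\infty}$. The observer does not use $M$.

### A. Preliminary Lemmas

The semigroups $\exp(-\tau A)$ and $\exp(-\tau A_0)$ are positive and contractive on $L^\infty$, and the second preserves constants. The kernel $K$ of either one satisfies, for some $c,C>0$,

$$K(\tau,x,x')+\tau|K_\tau(\tau,x,x')|\le C\exp(\tau)\,G_{c\tau}(x-x')\qquad\forall\tau>0,\ x,x'\in\Omega. \tag{4}$$

See [5] for the bound on $K$, and [13, Chapter 6] for Gaussian bounds and their extension to time derivatives.

We begin with the linear problem

$$u_t+A(\vartheta u)=0,\qquad u(0)=u_o\in H', \tag{5}$$

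where $\vartheta(x,t)$ is measurable and $\mu\le\vartheta\le\Lambda$. A solution is a function $u\in L^2(\Omega\times(0,T))\cap\mathscr C([0,T];H')$ such that

$$A^{-1}\big(u_o-u(t)\big)=\int_0^t\vartheta u\,ds\qquad\forall t\in[0,T]. \tag{6}$$

On every finite interval, $e$ is such a solution with $\vartheta=\theta$.

**Lemma 1.** Problem (5) has a unique solution, and the following hold.

(i) $|u(t)|_*^2+2\mu\int_0^t|u|_{L^2}^2\le|u_o|_*^2$.

(ii) If $\tilde u$ has the same initial condition and a bounded coefficient $\tilde\vartheta\ge\mu$, then

$$|u(t)-\tilde u(t)|_*^2\le\frac1{2\mu}\int_0^t\!\!\int_\Omega(\vartheta-\tilde\vartheta)^2u^2\le\frac{\|\vartheta-\tilde\vartheta\|_\infty^2}{4\mu^2}|u_o|_*^2 .$$

(iii) For $\phi\in L^2(s,t;D(A))\cap H^1(s,t;L^2)$,

$$\langle u(t),\phi(t)\rangle-\langle u(s),\phi(s)\rangle=\int_s^t\!\!\int_\Omega u\,(\phi_t-\vartheta A\phi).$$

(iv) Let $u_o\in L^2$. If $\vartheta$ is Lipschitz, then $u\in L^2(0,T;H)\cap H^1(0,T;H')$. For any $\vartheta$, we have $|u|\le u^\sharp$ a.e., where $u^\sharp$ is the solution starting from $|u_o|$.

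*Proof.* We use Lions' theorem [10, Chapter 3]. It concerns a Hilbert space $V$ densely embedded in a Hilbert space $X$, and a bounded measurable family of forms on $V$ satisfying Gårding's inequality. For each initial condition in $X$, the associated evolution equation has a unique solution in $L^2(0,T;V)\cap H^1(0,T;V')\subset\mathscr C([0,T];X)$.

Taking $V=L^2$, $X=(H',|\cdot|_*)$ and the forms $\int_\Omega\vartheta uv$ gives existence and uniqueness. Item (i) follows from the energy identity. For $v:=u-\tilde u$, that identity reads

$$\frac12\frac d{dt}|v|_*^2+\int_\Omega\tilde\vartheta v^2=\int_\Omega(\tilde\vartheta-\vartheta)uv ,$$

and (ii) follows from Young's inequality and (i). Item (iii) is the product rule for $a(A^{-1}u,\phi)$.

If $\vartheta$ is Lipschitz, then $a(\vartheta v,v)\ge\frac\mu2a(v,v)-C|v|_{L^2}^2$. Lions' theorem with $V=H$ and $X=L^2$ gives the stated regularity. Testing with $u^-$ then shows that $u_o\ge0$ implies $u\ge0$. By (ii), this implication extends to any $\vartheta$, on approximating it a.e. by Lipschitz functions with values in $[\mu,\Lambda]$. We apply it to $u^\sharp\pm u$. ∎

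We say that a function $v$ is *$(\alpha,L)$-regular* on $(0,T]$, where $\alpha\in(0,1)$ and $T\le1$, if

$$|v(x,t)-v(x',s)|\le L\left(\frac{|x-x'|+\sqrt{t-s}}{\sqrt t}\right)^{\alpha}\qquad\forall x,x'\in\Omega,\ 0<s\le t\le T. \tag{7}$$

This property is preserved when the origin of time is moved forward.

**Lemma 2.** Let $\Psi'$ be locally Hölder continuous, and let $|z|,|\hat z|,|f|\le R$ for $t\le1$. Then $z$, $\hat z$, $\Psi'(\hat z)$ and $\theta$ are $(\alpha,L)$-regular on $(0,1]$, with $\alpha$ and $L$ depending only on $\Omega,k,\Psi,R$.

*Proof.* It suffices to treat $u=z$ and $u=\hat z$. Each solves $u_t=\operatorname{div}(\Psi'(u)\nabla u)+f$ with a bounded boundary flux. Near the boundary, flatten the Lipschitz graph by a map of Jacobian one, and reflect $u$ evenly. The flux becomes a source $2g\,\delta_{\{x_n=0\}}=\partial_{x_n}(g\operatorname{sign}x_n)$, with $g$ bounded and independent of $x_n$. So in each chart,

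$$u_t=\operatorname{div}(B\nabla u+F)+\tilde f,$$

with $B$ uniformly elliptic and $B,F,\tilde f$ bounded and measurable.

By the De Giorgi–Nash theorem [9, Chapter III, Theorem 10.1], a bounded solution of such an equation on the unit cylinder has a Hölder estimate on the half cylinder, depending only on these bounds. Apply it after rescaling a backward cylinder whose radius is a small multiple of $\sqrt t$. The rescaling does not increase $F$ or $\tilde f$. This gives (7) when the fraction in (7) is below a fixed constant. Otherwise (7) follows from $|u|\le R$. ∎

The next lemma is the key estimate.

**Lemma 3.** Let $\vartheta$ be $(\alpha,L)$-regular on $(0,T]$, and let $u_o\in L^2$. For all $t\in(0,T]$ and almost every $x$,

$$|u(x,t)|\le Ct^{-n/2}\int_\Omega\exp\Big(-\frac{|x-x'|}{\sqrt t}\Big)|u_o(x')|\,dx', \tag{8}$$

where $C$ depends only on $\Omega,k,\mu,\Lambda,\alpha,L$. Consequently, for $1\le q\le p\le\infty$,

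$$|u(t)|_{L^p}\le Ct^{-\frac n2\left(\frac1q-\frac1p\right)}|u_o|_{L^q}. \tag{9}$$

If $T=1$ and $u_o$ is only in $H'$, then $|u(1)|_{L^\infty}\le C|u_o|_*$.

*Proof.* Fix $s_0\in(0,T)$ such that $|u(s_0)|\le u^\sharp(s_0)\in L^2$. Almost every $s_0$ qualifies.

*Step 1: from $s_0$ to $t$.* Fix $x$, $t>s_0$ and $h\in(0,1]$. Set $b:=\vartheta(x,t)$ and $\tau(s):=b(t-s)+h$. Lemma 1(iii) with $\phi(s)=K(\tau(s),x,\cdot)$ gives

$$\big(\exp(-hA)u(t)\big)(x)=\int_\Omega K(\tau(s_0),x,\cdot)\,u(s_0)+\int_{s_0}^t\!\int_\Omega(\vartheta-b)\,K_\tau(\tau(s),x,\cdot)\,u .$$

Note that $\tau(s)$ is comparable to $t-s+h$. Let $\beta:=\alpha/2$, $\kappa:=2c\max\{1,\Lambda\}$ and $N(r):=r^{\beta-1}G_{\kappa r}$. By (4) and (7),

$$|\exp(-hA)u(t)|\le C\,G_{\kappa(t-s_0+h)}*|u(s_0)|+Cs_0^{-\beta}\int_{s_0}^tN(t-s+h)*|u(s)|\,ds .$$

Since $N\in L^1((0,2)\times\mathbb R^n)$, we may let $h\to0$ in $L^2(\Omega\times(s_0,T))$. We obtain $|u|\le CF+\mathcal N|u|$, where

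$$F(t):=G_{\kappa(t-s_0)}*|u(s_0)|,\qquad \mathcal Nv(t):=Cs_0^{-\beta}\int_{s_0}^tN(t-s)*v(s)\,ds .$$

Let $C':=C\,(\beta-1)!$. The semigroup property of $G$ and Euler's beta integral give

$$\mathcal N^mF(t)=\frac{(C')^m}{(m\beta)!}\Big(\frac{t-s_0}{s_0}\Big)^{m\beta}F(t).$$

They also show that the norm of $\mathcal N^m$ on $L^2(\mathbb R^n\times(s_0,T))$ is at most $(C's_0^{-\beta})^m/(m\beta)!$, which tends to zero. Iterating, we find $|u|\le CF$ for $t\le3s_0$, with $C$ independent of $s_0$. Hence, for almost every $(x,t)$ with $2s_0<t<3s_0$ and $t\le T$,

$$|u(x,t)|\le Ct^{-n/2}\int_\Omega g\,u^\sharp(s_0),\qquad g(x'):=\exp\big(-|x-x'|/\sqrt t\big). \tag{10}$$

*Step 2: from $0$ to $s_0$.* Let $\varepsilon:=1/(2+2nc)$ and $\phi:=(I+\varepsilon tA_0)^{-1}g$. With $K$ now the Neumann kernel, this resolvent has the probability kernel

$$\Pi(x',x''):=\int_0^\infty\exp(-r)K(\varepsilon tr,x',x'')\,dr .$$

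Since $\int_{\mathbb R^n} G_{c\tau}(x)\exp(|x|/\sqrt t)\,dx\le2^n\exp(nc\tau/t)$ and $t\le1$, inequality (4) gives

$$\int_\Omega\Pi(x',x'')\exp\big(|x'-x''|/\sqrt t\big)\,dx''\le C_2,$$

with $C_2$ depending only on $\Omega$. The triangle inequality yields $\phi\le C_2g$. Together with Jensen's inequality, it also yields $\phi\ge g/C_2$.

By (6), $W(s):=\int_0^s\vartheta u^\sharp\ge0$ belongs to $H$, and

$$\langle u^\sharp(s)-|u_o|,\phi\rangle=-a(W,\phi)\le-\int_\Omega WA_0\phi=\frac1{\varepsilon t}\int_\Omega W(\phi-g)\le\frac\Lambda{\varepsilon t}\int_0^s\!\!\int_\Omega u^\sharp\phi .$$

Grönwall's inequality and $s_0\le t$ give

$$\int_\Omega g\,u^\sharp(s_0)\le C_2^2\exp(\Lambda/\varepsilon)\int_\Omega g\,|u_o| .$$

*Step 3: conclusion.* Combining this with (10), and varying $s_0$, proves (8) for almost every $t$. Continuity of $u$ in $H'$ extends it to every $t$. Young's convolution inequality gives (9). For the last claim, Lemma 1(i) provides $s<1/2$ with $|u(s)|_{L^2}^2\le|u_o|_*^2/\mu$, and we apply (9) from time $s$. ∎

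The constant in Lemma 2 depends on the size of $\hat z$. The next lemma controls the large values of $\hat z$ separately.

**Lemma 4.** Let $\|z\|_\infty,\|f\|_\infty\le M$. There is a function $v\ge0$ such that, for $0<t\le1$ and $1\le q\le\infty$,

$$|\hat z|\le2M+v,\qquad |v(t)|_{L^q}\le|e_o|_{L^q},\qquad |v(t)|_{L^\infty}\le C_3\,t^{-n/2q}|e_o|_{L^q},$$

where $C_3$ depends only on $\Omega$ and $\mu$.

*Proof.* Let $v$ solve the linear equation $v_t=\operatorname{div}(\Psi'(\hat z)\nabla v)$ with zero flux and $v(0)=|e_o|$. The evolution operator $U(t,s)$ of this equation is positive and contractive on every $L^q$.

We follow Nash [12]. The inequalities

$$\frac d{dt}|v|_{L^2}^2\le-2\mu|\nabla v|_{L^2}^2,\qquad |v|_{L^2}^{2+4/n}\le C|v|_{H^1}^2|v|_{L^1}^{4/n}$$

show that $U(t,s):L^1\to L^2$ has norm at most $C(t-s)^{-n/4}$. No upper bound on the diffusivity enters. The adjoint equation has the same form, so the same bound holds from $L^2$ to $L^\infty$. Composition and interpolation give the bound with $C_3$.

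Finally, $D:=\pm\hat z-M(1+t)-v$ satisfies $D(0)\le0$ and

$$\langle D_t,\phi\rangle+\int_\Omega\Psi'(\hat z)\nabla D\cdot\nabla\phi=\int_\Omega(\pm f-M)\phi\pm\int_{\partial\Omega}k\big(\Psi(y)-\Psi(\hat z)\big)\phi .$$

Where $D>0$, we have $\pm\hat z>M\ge|y|$. So the right-hand side is nonpositive for $\phi=D^+$, and $D\le0$. ∎

### B. Proof of Theorem 1

Since $0\le S\le1$, we have $S(\tau+h)=\exp(-\tau A)S(h)\le S(\tau)$. Hence $AS=-S_\tau\ge0$.

Because $1\in H=D(A^{1/2})$, the function $\phi(s):=S(\mu(t-s))$ is admissible in Lemma 1(iii). It satisfies $\phi(t)=1$ and

$$\phi_s-\theta A\phi=(\mu-\theta)A\phi\le0 .$$

Therefore, for almost every $t$,

$$|e(t)|_{L^1}\le\int_\Omega e^\sharp(t)\le\int_\Omega S(\mu t)|e_o| .$$

By continuity, (2) holds for all $t$. The same proof applies to the difference of any two solutions to $\hat\Sigma$. By (4), $\gamma(\tau)\le C|S(\tau-1)|_{L^2}\le C\exp(-\lambda\tau)$ for $\tau\ge1$, which gives $C_0$.

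To prove (a), take a constant state $z\equiv b$ and $e_o=\varepsilon\psi$, with $0\le\psi\in\mathscr C_c^\infty(\Omega)$. Proposition 2, applied to $\hat z-b$, gives $\|e\|_\infty\le\varepsilon|\psi|_{L^\infty}$. So $\theta\to\Psi'(b)$ uniformly as $\varepsilon\to0$. By Lemma 1(ii),

$$\frac1\varepsilon\int_\Omega e(t)\ \longrightarrow\ \int_\Omega S(\Psi'(b)t)\,\psi .$$

Now let $\Psi'(b)\to\mu$, and then take the supremum over $\psi$ with $|\psi|_{L^1}=1$.

In case (b), the first eigenfunction is $\cos\xi x$, so $\lambda=\xi^2$. Since $S_{xx}=S_\tau\le0$ and $S_x(0,\tau)=0$, we have $\gamma(\tau)=S(0,\tau)$.

Set $\rho(x):=\xi\tan\xi x$ and $Q:=S_x+\rho S$. Then $Q$ vanishes at both ends, and $Q\to\rho\ge0$ in $L^2$ as $\tau\to0$. The identity $\rho''=2\rho\rho'$ gives $Q_\tau=Q_{xx}-2\rho'Q$. Hence $Q\ge0$, which means that $S/\cos\xi x$ is nondecreasing in $x$. It follows that

$$\gamma(\tau)\int_0^1\cos^2\xi x\,dx\le\int_0^1S\cos\xi x\,dx=\exp(-\lambda\tau)\int_0^1\cos\xi x\,dx .$$

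This is the bound with the stated $C_0$. It is optimal, because the eigenfunction expansion gives $\exp(\lambda\tau)S(0,\tau)\to C_0$.

Finally, $2\xi+\sin2\xi-\pi\sin\xi$ vanishes at $0$ and $\pi/2$. Its derivative $\cos\xi\,(4\cos\xi-\pi)$ is first positive and then negative. So it is positive in between, and $C_0<4/\pi$. ∎

### C. Proof of Theorem 2

Let first $t\le1$. Proposition 2 and Lemmas 2 and 3 give

$$|\hat z_o|\le R\quad\Longrightarrow\quad|e(t)|_{L^p}\le C_R\,t^{-\frac n2\left(\frac1q-\frac1p\right)}|e_o|_{L^q}. \tag{11}$$

We remove the dependence on $R$.

*The case $p=q$.* Let $q<\infty$. Let $\tilde z$ solve $\hat\Sigma$ starting from $\tilde z_o$, the truncation of $\hat z_o$ to $[-M-1,M+1]$. Since $|z_o-\tilde z_o|\le|e_o|$, inequality (11) gives $|z(t)-\tilde z(t)|_{L^q}\le C|e_o|_{L^q}$.

Let $D:=\tilde z-\hat z$. Initially $|D|\le|e_o|$, and $D$ vanishes wherever $|e_o|\le1$. Thus $|D(0)|\le|e_o|^q$, and (2) gives $|D(t)|_{L^1}\le|e_o|_{L^q}^q$.

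By Proposition 2 and Lemma 4, $|D|\le m+v$ with $m:=4M+1$. Hence $|D|\le\min\{|D|,m\}+v$, and

$$|D(t)|_{L^q}\le m^{1-1/q}|D(t)|_{L^1}^{1/q}+|v(t)|_{L^q}\le(m+1)|e_o|_{L^q}.$$

We conclude that

$$|e(t)|_{L^q}\le C|e_o|_{L^q}, \tag{12}$$

with $C$ independent of $q$ and $\hat z_o$. Letting $q\to\infty$ covers $q=\infty$.

*The case $p=\infty$.* Set $b:=t^{-n/2q}|e_o|_{L^q}$. If $b\ge1$, Lemma 4 gives

$$|e(t)|_{L^\infty}\le3M+C_3b\le(3M+C_3)b .$$

If $b<1$, it gives $|\hat z(t/2)|\le2M+2^{n/2}C_3$. We can then apply (11) from time $t/2$, and (12) before that time. Again $|e(t)|_{L^\infty}\le Cb$.

The inequality $|e|_{L^p}\le|e|_{L^q}^{q/p}|e|_{L^\infty}^{1-q/p}$ now proves (3) for $t\le1$. For $t>1$, apply this result from time $t-1$ and use Theorem 1:

$$|e(t)|_{L^\infty}\le C|e(t-1)|_{L^1}\le C\exp(-\lambda\mu t)|e_o|_{L^1}.$$

Since $\Omega$ is bounded, (3) follows. ∎

## VI. Superexponential Convergence

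By Theorem 1(a), the uniform rate of $\hat\Sigma$ cannot be improved. We now build a faster estimate $\zeta$ on top of $\hat z$.

**Assumption 2.** $\Psi\in\mathscr C^3(\mathbb R)$, $\partial\Omega$ is of class $\mathscr C^3$ (no condition if $n=1$), and $\Gamma$ contains a nonempty relatively open subset of $\partial\Omega$.

For an integer $j\ge1$ and $u\in H'$, let $\eta$ solve $\eta_t+A(\Psi'(\hat z)\eta)=0$ on $[j,j+1]$ with $\eta(j)=u$. Define

$$P_ju:=\eta(j+1),\qquad (O_ju)(t):=\Big(\int_j^t\Psi'(\hat z)\eta\,ds\Big)\Big|_\Gamma=A^{-1}\big(u-\eta(t)\big)\big|_\Gamma .$$

By Lemma 1 and the trace theorem, $O_j$ is bounded from $H'$ to $Y:=L^2(\Gamma\times(j,j+1))$.

Set $\zeta(t):=\hat z(t)$ for $t\le1$. On each interval $[j,j+1)$, let $\zeta$ solve $\hat\Sigma$ starting from $\zeta(j)$. At time $j+1$, do the following.

1. Form the integrated innovation $m_j(t):=\int_j^t\big(\Psi(y)-\Psi(\zeta)|_\Gamma\big)ds$.
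2. Find the unique minimizer $u_j\in H'$ of the quadratic functional $|u|_*^2+j^2|O_ju-m_j|_Y^2$.
3. Let $\chi_j:=\zeta((j+1)^-)+P_ju_j$. If $|\chi_j-\hat z(j+1)|_{L^\infty}\le1/j$, accept it and set $\zeta(j+1):=\chi_j$. Otherwise set $\zeta(j+1):=\hat z(j+1)$.

Let $\mathscr D_M$ be the set of data $(z_o,\hat z_o,f)$ for which $\|z\|_\infty$, $|\hat z_o|_{L^\infty}$, $\|f\|_\infty$ and the Lipschitz constant of $f$ in $(x,t)$ are all at most $M$.

**Theorem 3.** Let Assumptions 1 and 2 hold. For all $M,\sigma>0$ there is $C$ such that, for all data in $\mathscr D_M$, all $1\le p\le\infty$ and all $t\ge0$,

$$|z(t)-\zeta(t)|_{L^p}\le C\exp(-\sigma t)\,|e_o|_{L^p}.$$

**Remark 2.** The design uses neither $M$ nor $\sigma$. If a bound on $|z_o|$ is known, truncating $\hat z_o$ at that level does not increase $|e_o|$ and makes $C$ independent of the initial guess. The constant comes from a compactness argument and is not explicit.

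### A. Preliminary Lemma

Fix $M$. All constants below are uniform over $\mathscr D_M$. By Theorem 2, $\hat z$ is uniformly bounded and

$$|e(t)|_{L^\infty}\le C\exp(-\lambda\mu t)|e_o|_{L^1}\le C\exp(-\lambda\mu t)\qquad\forall t\ge1. \tag{13}$$

By Lemmas 2 and 3, $|P_ju|_{L^\infty}\le C|u|_*$. In particular, $P_j$ is compact on $H'$.

**Lemma 5.** Let $\delta_j$ be the supremum of $|P_ju|_*$ over all data in $\mathscr D_M$ and all $u$ with $|u|_*\le1$ and $|O_ju|_Y\le1/j$. Then $\delta_j\to0$.

*Proof.* The function $v=\Psi(z)$ solves $v_t=\Psi'(z)(\Delta v+f)$ with $\partial_\nu v=0$. By Lemma 2, the coefficient is uniformly Hölder continuous for $t\ge1/2$. The local Schauder estimate [9, Chapter IV, Theorem 10.1] then bounds $z$ in the parabolic Hölder space of order $2+\beta$ on $\overline\Omega\times[j,j+1]$, for some $\beta>0$, uniformly in $j\ge1$. (Apply it to classical solutions with regularized data, which converge to $z$ by compactness and uniqueness.)

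Suppose the lemma fails along some sequence of indices $j\to\infty$, data and vectors $u$. Shift each time interval to $[0,1]$. By the bound above and (13), along a subsequence $\Psi'(\hat z)$ converges uniformly to some $\vartheta\in\mathscr C^1(\overline\Omega\times[0,1])$, with $\vartheta\ge\mu$. We may also assume that the vectors converge weakly to some $u\in H'$.

By Lemma 1(ii), $P_j$ and $O_j$ converge in norm to the operators $P$ and $O$ associated with $\vartheta$. So $P$ is compact, and we obtain $Ou=0$ and $Pu\ne0$.

Let $\eta$ solve (5) with this $\vartheta$ and $\eta(0)=u$, and put $w:=\vartheta\eta$. By Lemma 1(iv), $w\in L^2(s,1;H)$ for every $s>0$. Since $Ou=0$, its trace vanishes on $\Gamma$.

Take a small ball $B$ centered on $\partial\Omega$ with $B\cap\partial\Omega\subset\Gamma$. Extend $\vartheta$ to a positive $\mathscr C^1$ function on $\Omega\cup B$, and extend $w$ by zero. The extension of $w$ is $H^1$ in space, and $kw=0$ on $\partial\Omega$. It therefore solves $(w/\vartheta)_t=\Delta w$ weakly in $(\Omega\cup B)\times(0,1)$. By interior regularity it is locally in $L^2_tH^2_x$, and

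$$w_t=\vartheta\Delta w+(\vartheta_t/\vartheta)\,w .$$

We now use the theorem of Saut and Scheurer [15, Theorem 1.1]. It applies to a second-order parabolic equation on a connected cylinder, with $\mathscr C^1$ leading coefficients and bounded lower-order coefficients. A solution in $L^2_tH^2_{loc}$ that vanishes on an open set vanishes on every time slice meeting that set.

Here $w=0$ on $(B\setminus\overline\Omega)\times(0,1)$. Hence $w\equiv0$ and $Pu=0$, a contradiction. ∎

### B. Proof of Theorem 3

Let $d:=z-\zeta$ and $r_j:=|d(j)|_*$. Step 3 of the design and (13) give $|d(j)|_{L^\infty}\le C/j$. By Theorem 2, $|d|\le C/j$ on all of $[j,j+1)$.

On this interval, $d$ solves (5) with the coefficient $\theta_j:=\int_0^1\Psi'(\zeta+\tau d)\,d\tau$. This coefficient is regular in the sense of Lemma 2, and $|\theta_j-\Psi'(\hat z)|\le C/j$. By (6), $m_j(t)=A^{-1}(d(j)-d(t))|_\Gamma$. Lemma 1(ii) thus gives

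$$|d((j+1)^-)-P_jd(j)|_*+|m_j-O_jd(j)|_Y\le Cr_j/j. \tag{14}$$

Compare the value of the functional at $u_j$ with its value at $d(j)$. Using (14), we find

$$|u_j|_*\le Cr_j,\qquad |O_j(d(j)-u_j)|_Y\le Cr_j/j .$$

Hence $|P_j(d(j)-u_j)|_*\le C\delta_jr_j$. Since $z(j+1)-\chi_j=d((j+1)^-)-P_ju_j$, inequality (14) and the last claim of Lemma 3 yield

$$|z(j+1)-\chi_j|_*\le\omega_jr_j,\qquad |z(j+1)-\chi_j|_{L^\infty}\le Cr_j, \tag{15}$$

where $\omega_j:=C(\delta_j+1/j)\to0$.

Put $b_j:=\exp(-\lambda\mu j)|e_o|_{L^1}$. By (13), $r_1\le Cb_1$. Whether or not $\chi_j$ is accepted, (13) and (15) give

$$r_{j+1}\le\max\{\omega_jr_j,\ Cb_{j+1}\}.$$

As $\omega_j\to0$, it follows that $r_j\le Cb_j$ for all $j$. Using (13) and (15) again, both $|d(j+1)|_{L^\infty}$ and $|\chi_j-\hat z(j+1)|_{L^\infty}$ are at most $Cb_j\le C\exp(-\lambda\mu j)$.

Therefore $\chi_j$ is accepted for all $j\ge J$, where $J$ is uniform over $\mathscr D_M$. For these $j$,

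$$r_{j+1}\le\omega_jr_j,\qquad |d(j+1)|_{L^\infty}\le Cr_j .$$

Eventually $\omega_j\le\exp(-\sigma)$. Hence $|d(j)|_{L^\infty}\le C_\sigma\exp(-\sigma j)|e_o|_{L^1}$ for all $j\ge2$. Theorem 2 extends this bound to each interval $[j,j+1)$. It also covers $[0,2)$, where $\zeta=\hat z$. ∎

## VII. Example

We return to the setting of [1]: $\Omega=(0,1)$, $\Gamma=\{1\}$ and $f=0$. For $k=1$, Theorem 1 lowers the constant in (1) from about $2.01$ to about $1.12$. For $k=10$, it lowers it from about $2.47$ to about $1.26$.

The constant in Theorem 1 is independent of the plant. We show that this can fail for $p>1$, even for smooth compatible data.

**Proposition 3.** Let $\Psi$ be smooth and odd with $\Psi'\ge\mu$. Let $M>0$ satisfy $\Psi(M/4)\ge44\Psi(1)$, and let $z_o(x)=-M\cos\pi x$. Let $1<p\le\infty$, and suppose that $|e(t)|_{L^p}\le C|e_o|_{L^p}$ for all $t\ge0$ and all $e_o\in\mathscr C_c^\infty(0,1)$. Then

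$$C\ge\frac1{\pi M}\left(\frac{\Psi(M/4)}{11\,\Psi(1)}\right)^{1-1/p}.$$

*Proof.* The state $z$ is smooth, by even reflection at the two ends. It is odd about $x=1/2$ by uniqueness, and $z_x\ge0$ by the maximum principle.

*Step 1: an upper bound on $z_x$.* Take $e_o=\varepsilon\psi$ with $\psi\in\mathscr C_c^\infty(0,1)$, and let $\varepsilon\to0$. By Theorem 2, $\theta\to\vartheta:=\Psi'(z)$ uniformly. By Lemma 1(ii), $e(t)/\varepsilon$ converges in $H'$ to $\eta(t)$, the solution of (5) starting from $\psi$. Hence $|\eta(t)|_{L^p}\le C|\psi|_{L^p}$. By uniform approximation, this also holds for $\psi=z_o'$, which we now take.

The function $w:=\vartheta z_x$ is nonnegative and vanishes at both ends. So, for $0\le\phi\in H$,

$$\langle z_{xt},\phi\rangle+a(\vartheta z_x,\phi)=\big[w_x\phi\big]_0^1\le0 .$$

Subtracting the equation of $\eta$ and testing with $(z_x-\eta)^+$ gives $z_x\le\eta$. Thus $|z_x(t)|_{L^p}\le C\pi M$ for all $t$.

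*Step 2: a lower bound on $z_x$.* Let $W:=\int_0^t\Psi(z)\,ds$. Then $-W_{xx}=z_o-z(t)$ and $W(1/2,t)=W_x(1,t)=0$. Hence, for $0\le\delta\le1/2$,

$$W(\tfrac12+\delta,t)=\int_{1/2}^1\min\{x-\tfrac12,\delta\}\,\big(z_o(x)-z(x,t)\big)\,dx. \tag{16}$$

In particular, $W(1,t)\le M$. With $T:=M/\Psi(M/4)$, there is therefore $s\le T$ such that $z(1,s)\le M/4$. By monotonicity, $z(s)\le M/4$ everywhere.

Take $\delta:=11\Psi(1)/\Psi(M/4)\le1/4$. By (16),

$$W(\tfrac12+\delta,s)\ge\delta\int_{3/4}^1z_o-\frac{\delta M}8=\delta M\Big(\frac{\sqrt2}{2\pi}-\frac18\Big)>\frac{\delta M}{11}=T\,\Psi(1).$$

So $z(1/2+\delta,t)>1$ at some time $t\le s$. Since $z(1/2,t)=0$, Hölder's inequality gives $|z_x(t)|_{L^p}\ge\delta^{-(1-1/p)}$. Comparison with Step 1 concludes the proof. ∎

For $\Psi=\sinh$, the lower bound tends to infinity with $M$ for every $p>1$. The plasma example of [1] has $\Psi'(s)=(1+s^2)^{5/4}$. There the bound grows like $M^{5/2-7/(2p)}$, which is unbounded for $p>7/5$. Both diffusivities satisfy the hypotheses of Theorems 1–3.

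## VIII. Conclusion and Perspectives

The observer of [1] is globally exponentially stable for bounded weak solutions in any dimension. In $L^1$, its worst-case error is exactly that of the linear heat equation with the smallest diffusivity. For a locally Hölder diffusivity and a bounded plant, stability holds in every $L^p$, and $p=1$ is the only exponent for which the constant is always independent of the plant. Under Assumption 2 and with a Lipschitz input, a linear correction makes the convergence faster than any exponential.

Some questions remain. We do not know whether Theorem 2 holds for a merely continuous diffusivity, or whether $7/5$ is the true threshold for the plasma example. It would also be useful to quantify the rate in Theorem 3 and to study the effect of output noise on that observer.
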